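# The limit of quantification: root-n estimation of the functional objective general index

Claude

*Autonomous unpublished manuscript*

**Abstract**

The objective general index (OGI) of ordered data gives one weight to every threshold of every variate. For the ranks of $n$ individuals on $p$ continuous variates, it has $p(n-1)$ weights and no smoothing. We show that it nevertheless estimates its population version, the functional OGI, at the parametric rate. For fixed $p$, the scores and weights have Gaussian limits at rate $n^{-1/2}$, uniformly over compact sets of quantile levels, and the scores are semiparametrically efficient. This holds for every copula with positively quadrant dependent pairs, singular or not, and for every copula density bounded away from zero and infinity. If a polylogarithmic number of extreme ranks is pooled, the Gaussian limit holds whenever the functional OGI is covariance consistent uniformly over thresholds. Under the same condition, the mean squared error of the pooled index is of order $1/n$ up to a power of $\log(np)$, so that $p$ may greatly exceed $n$.

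Keywords: asymptotic normality, copula, diagonal scaling, general index, quantification, ranks, semiparametric efficiency.

## 1 Introduction

Suppose that $n$ individuals are evaluated on $p$ variates and that only the order of each variate is meaningful. A general index must then choose a scale for each variate as well as its weight. Sei [12] proposed to do both at once, by applying the diagonal scaling theorem of Marshall and Olkin [5] to the indicators of all thresholds. This is the simultaneous OGI quantification. He also introduced a continuous counterpart, the functional OGI, and solved its equation for Gaussian copulas. In [13] he proved its existence, as a Stein-type transformation, for copositive distributions.

Our question is whether the index computed from data approaches the functional OGI, and how accurately. The answer is not evident, because the sample equation has more unknowns than there are individuals and its matrix is singular.

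Two special cases have been studied. For the linear OGI, which has one weight per variate, Bando, Sei and Yata [1] proved consistency in high dimensions. For $p=1$, the quantification of ranks is deterministic. Up to a constant factor, it is the ground state of the many-interacting-worlds model [4]. Its convergence to the normal law is due to McKeague and Levin [6], and optimal rates are due to Chen and Thành [3]. For $p\ge2$ we know of no convergence result for the quantification of ranks.

We prove the following for i.i.d. observations with continuous marginals.

1. For every copositive copula, the quantification is consistent if sufficiently many extreme ranks are pooled (Theorem 1).
2. Under uniform covariance consistency, the mean squared error is $1/n$ up to a power of $\log(np)$ (Theorem 3). For fixed $p$, a functional central limit theorem holds for the scores and the individual weights (Theorem 4). Here we pool about $\log^4(np)$ ranks at each end. No pooling is needed if $p$ is fixed and opposite extremes rarely occur together.
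3. For a class that includes all pairwise positively quadrant dependent copulas, the assumptions hold without pooling and the scores are efficient (Theorems 2 and 5).

No smoothness of the copula is assumed, so the usual limit theorem for the empirical copula [11] is unavailable. The sample equation resembles the likelihood equations of frailty models [8]. Those are usually analyzed on a range where a denominator stays away from zero, whereas ours vanishes at both ends. We use the observations as quadrature nodes for the population equation, and control the ends by an infinite-dimensional version of the bi-unit canonical form.

Section 2 gives the definitions and proves consistency. Section 3 treats uniform covariance consistency. The rate, the Gaussian limit and efficiency are established in Sections 4, 5 and 6. Section 7 contains further remarks, and the sampling estimates are proved in the Appendix.

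## 2 The functional OGI and its sample version

All procedures below are invariant under increasing transformations of the variates. We therefore let $X=(X_1,\dots,X_p)$ have a law $P$ with uniform marginals on $(0,1)$. Let $\mu$ be the uniform probability measure on the set of thresholds $\Xi=\{1,\dots,p\}\times(0,1)$. For $z=(i,\xi)\in\Xi$, put
$$h_\xi(t)=1_{\{t>\xi\}}-(1-\xi),\qquad h_z=h_\xi(X_i),\qquad s(z)=s(\xi)=\xi(1-\xi).$$
A *score* is a centered non-decreasing function $y\in L^2(0,1)$. It satisfies $y(t)=\int h_\xi(t)\,dy(\xi)$ almost everywhere. The function $\int|h_\xi(t)|\,dy(\xi)$ is also square integrable, which justifies the uses of Fubini's theorem below.

**Definition 1.** Let $y_1,\dots,y_p$ be scores, $G=\sum_iy_i(X_i)$ and $\tau(z)=E[Gh_z]$. We call $G$ a *functional OGI* if, as measures on $(0,1)$,
$$\tau(i,\xi)\,dy_i(\xi)=d\xi/p,\qquad i=1,\dots,p.\tag{1}$$
Its *weight* is $w=1/\tau$.

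This is equation (13) of [12], with the index divided by $\sqrt p$ and jumps of $y_i$ allowed.

**Lemma 1.** (a) There is at most one functional OGI $G$, and $E[G^2]=1$.

(b) Let $(y^k_1,\dots,y^k_p)$ be a sequence of scores bounded in $L^2$, with associated $G^k$ and $\tau^k$. Suppose that $\tau^k\,dy_i^k\to d\xi/p$ vaguely for each $i$. Then a subsequence converges almost everywhere to the scores of a functional OGI $G$, and $G^k\to G$ weakly in $L^2(P)$.

*Proof.* (a) By (1), $E[G^2]=\sum_i\int\tau\,dy_i=1$. Equation (1) also shows that $\tau>0$ almost everywhere and that $dy_i\ge d\xi/(p\tau)$. By continuity, $\tau\ge0$ everywhere. If $\tilde G$ is another solution, then
$$2E[G\tilde G]\ge\int(\tilde\tau/\tau+\tau/\tilde\tau)\,d\mu\ge2.$$
Hence $E(G-\tilde G)^2\le0$.

(b) By Helly's theorem, a subsequence converges at continuity points, and thus weakly in $L^2$, to scores $y_i$. Then $dy_i^k\to dy_i$ vaguely. The functions $\tau^k$ converge pointwise and are uniformly Hölder continuous of order $1/2$, so they converge uniformly. This gives (1). By (a), all subsequential limits give the same $G$. □

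Let $(X_{a1},\dots,X_{ap})$, $a=1,\dots,n$, be independent copies of $X$. Write $P_n$, $\mathrm{Cov}_n$ and $\|\cdot\|_n$ for the sample mean, covariance and standard deviation, all with divisor $n$. Let $\mu_n$ be the uniform probability measure on the $np$ thresholds $(i,X_{ai})$.

For an integer $1\le m\le n/2$, retain those thresholds for which the rank of $X_{ai}$ lies in $[m,n-m]$. There are $N=n-2m+1$ of them for each variate. Let $\nu_n$ be the uniform probability measure on the retained thresholds.

**Definition 2.** The *sample OGI* $\hat g$ and its weight $\hat w>0$ are defined by
$$\hat g=\int\hat w(z)\,(h_z-P_nh_z)\,\nu_n(dz),\qquad \hat w(z)\,\hat\tau(z)=1\quad(z\in\operatorname{supp}\nu_n),\tag{2}$$
where $\hat\tau(z)=\mathrm{Cov}_n(\hat g,h_z)$ for all $z\in\Xi$. We write $\hat g=\sum_i\hat y_i(X_i)$, where $\hat y_i$ is the contribution of the thresholds of variate $i$.

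Up to the factor $\sqrt p$, this is the simultaneous OGI quantification of [12, Section 7.2]. The lowest $m$ ranks form one category, as do the highest $m$, and every other rank is its own category. The choice $m=1$ uses the raw ranks.

We use the following result of [5], stated as Theorem 3 in [12]. For a positive semi-definite matrix $S$ and positive numbers $c_k$, the equations $w_k(Sw)_k=c_k$ have a positive solution if and only if $w'Sw>0$ for all nonzero $w\ge0$, and the solution is then unique. Thus (2) is solvable exactly when no nonzero non-negative combination of the retained $h_z$ is constant on the sample. In that case $\|\hat g\|_n=1$.

Following [13], call $P$ *copositive* with constant $\beta>0$ if
$$\mathrm{Var}\Big(\sum_iT_i(X_i)\Big)\ge\beta\sum_i\mathrm{Var}\,T_i(X_i)\quad\text{for all scores }T_1,\dots,T_p.$$

**Theorem 1.** Let $P$ be copositive, and suppose that $m/\sqrt n\to\infty$ and $m/n\to0$. Then the functional OGI exists, and the sample OGI exists with probability tending to one. If $\tilde y_i(t)$ is the sample score of rank $\lceil nt\rceil$, then $\sum_i\tilde y_i(X_i)\to G$ in $L^2(P)$, in probability.

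*Proof.* Compare the sample covariance of the thresholds of ranks $k,l$ in variates $i,j$ with $E[h_{k/n}(X_i)h_{l/n}(X_j)]$. The largest discrepancy $e_n$ is $O_P(n^{-1/2})$. Indeed, empirical distribution functions and uniform order statistics converge uniformly at this rate, and copulas are Lipschitz.

Let $T_i$ be scores that increase only by jumps at points $k/n$ with $m\le k\le n-m$, and let $J_i$ be the total jump of $T_i$. Then $\mathrm{Var}\,T_i\ge mJ_i^2/(2n)$, so
$$e_n\Big(\sum_iJ_i\Big)^2\le o_P(1)\sum_i\mathrm{Var}\,T_i.$$
The left side bounds the difference between the sample variance of the index with these jumps and $\mathrm{Var}\sum_iT_i(X_i)$. By copositivity, with probability tending to one, (2) is solvable and $\sum_i\mathrm{Var}\,\tilde y_i\le2/\beta$. Moreover $\mathrm{Var}\sum_i\tilde y_i(X_i)\to1$.

Let $\tilde\tau$ be associated with $(\tilde y_i)$ under $P$. The same quantity bounds the total variation distance between $\tilde\tau\,d\tilde y_i$ and the measure with mass $1/(pN)$ at each retained $k/n$. Now apply Lemma 1 along subsequences on which $e_nn/m\to0$ almost surely. Weak convergence and convergence of the norms give the claim. □

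## 3 Uniform covariance consistency

Covariance consistency, in the sense of [12], asks that $\tau$ be positive. We need a uniform version.

**Definition 3.** A functional OGI is *uniformly covariance consistent* with constant $\kappa>0$ if $\tau\ge\kappa s$. Equivalently,
$$E[G\mid X_i>\xi]-E[G\mid X_i\le\xi]\ge\kappa\quad\text{for all }i\text{ and }\xi.\tag{3}$$

Thus those who pass any threshold have a mean index at least $\kappa$ above those who fail it.

Put $L=p^{-1}\sum_i\log(1/s(X_i))$, so that $L>1$. Jensen's inequality gives $Ee^{L/2}\le\pi$. Hence, for $k=1,2$ and any event $F$ of probability $u$,
$$E[L^k1_F]\le Cu\log^k(e/u),\qquad E[L^k|h_z|]\le Cs(z)\log^k(1/s(z)),\tag{4}$$
with an absolute constant $C$.

**Theorem 2.** The functional OGI exists and satisfies (3) in each of the following cases.

(i) $P$ is copositive with constant $\beta$, and there is $\Lambda$ such that
$$P(X_i>\xi,\ X_j\le\eta)\le\Lambda(1-\xi)\eta\quad\text{for all }i\ne j\text{ and all }\xi,\eta.\tag{5}$$
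Here $\kappa$ depends only on $p,\beta,\Lambda$.

(ii) $P$ is an elliptical copula with non-negative correlation parameters.

(iii) $P$ is a Gaussian copula with a nonsingular correlation matrix. If all correlations are at least $\rho>0$, one can take $\kappa=\rho/2$ for every $p$.

If every pair is positively quadrant dependent, that is, $P(X_i\le\xi,X_j\le\eta)\ge\xi\eta$, then (i) holds with $\beta=\Lambda=1$. If $P$ has a density with values in $[\beta,\Lambda]$, then (i) holds with these constants.

*Proof.* (i) Existence follows from Theorem 1, and $\sum_i\mathrm{Var}\,y_i\le1/\beta$. Take the scores right-continuous. The negative part $y_j^-$ is non-increasing, so (5) gives $E[y_j^-(X_j)1_{\{X_i>\xi\}}]\le\Lambda(1-\xi)\beta^{-1/2}$. With $c=p\Lambda\beta^{-1/2}$, it follows that
$$\tau(i,\xi)\ge(1-\xi)(y_i(\xi)-c).\tag{6}$$
On the interval where $y_i\ge c+1$, including its left endpoint, we obtain $\tau\ge1-\xi$ and $dy_i\le d\xi/(1-\xi)$. Hence $y_i(\xi)\le c+1-\log(1-\xi)$ everywhere. The lower end is symmetric, and so $|G|\le CL$.

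By (4), $\tau(i,\cdot)$ has modulus of continuity $\omega(u)=Cu\log(e/u)$ on $[0,1]$, and it vanishes at the endpoints. Note that $\int_0du/\omega(u)=\infty$. We have
$$y_i(1-\eta)-y_i(1/2)\ge\frac1p\int_\eta^{1/2}\frac{du}{\omega(u)}.$$
Therefore $y_i(1-\eta)\ge c+1$ for some $\eta=\eta(p,\beta,\Lambda)>0$. This gives $\tau\ge1-\xi$ for $\xi\ge1-\eta$, and similarly $\tau\ge\xi$ for $\xi\le\eta$. For the remaining $\xi$,
$$C\ge y_i(1-\eta/2)-y_i(\eta/2)\ge\frac1p\int_0^{\eta/2}\frac{du}{\tau(i,\xi)+\omega(u)}.$$
This bounds $\tau(i,\xi)$ away from zero.

(ii) Let $T$ be a score that is odd about $1/2$. On the centered elliptical scale, the conditional law of one coordinate given another is symmetric about a non-negative multiple of the latter. Hence $E[T(X_j)\mid X_i]$ is non-negative for $X_i>1/2$ and non-positive for $X_i<1/2$. Thus $E[T(X_j)h_z]\ge0$ for all $z$.

Let $S$ be the covariance matrix of the variables $h_{k/K}(X_i)$, $0<k<K$, and let $J$ be the permutation matrix of $k\mapsto K-k$. By central symmetry $SJ=JS$. The matrix $\tilde S=(S+SJ)/2$ is therefore positive semi-definite. Its entries are non-negative by the preceding paragraph, and its diagonal is positive.

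Solve $w_{ik}(\tilde Sw)_{ik}=1/(p(K-1))$. Since $\tilde Sw$ is $J$-invariant, so is $w$, and thus $Sw=\tilde Sw$. The resulting scores are odd and non-negatively correlated, so their variances sum to at most one. Letting $K\to\infty$ in Lemma 1 gives a functional OGI with odd scores. It satisfies (6) with $c=0$, and the rest of the proof of (i) applies.

(iii) Let $R$ be the correlation matrix and let $v>0$ solve $v_i(Rv)_i=1$. By [12, Theorem 5], $y_i=v_i\Phi^{-1}/\sqrt p$. Concavity of $\Phi'\circ\Phi^{-1}$ gives
$$\tau(i,\xi)=\frac{\Phi'(\Phi^{-1}(\xi))}{\sqrt p\,v_i}\ge\frac{s(\xi)}{2\sqrt p\,v_i}.$$
If all $R_{ij}\ge\rho$, then $1/v_i\ge\rho\sum_jv_j\ge\rho\,(v'Rv)^{1/2}=\rho\sqrt p$. □

Assume (3) from now on. Define an operator from functions on $\Xi$ to random variables, and its adjoint, by
$$A\varphi=\int\frac{\varphi(z)h_z}{\tau(z)}\,\mu(dz),\qquad(A^*W)(z)=\frac{E[Wh_z]}{\tau(z)}.$$
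Direct integration shows that
$$|A\varphi|\le\kappa^{-1}\|\varphi\|_\infty L.\tag{7}$$
We have $A1=G$ and $A^*G=1$. Thus $B=A^*A$ is positive semi-definite and $B1=1$. It is the analogue of the bi-unit canonical form.

**Lemma 2.** The operators $A$ and $A^*$ are bounded between $L^q(\mu)$ and $L^q(P)$ for $1<q<\infty$. There is $q_0>2$ such that $(I+B)^{-1}$ is bounded on $L^q(\mu)$ for $2\le q\le q_0$. The number $q_0$ depends only on $\kappa$, and the bounds depend only on $\kappa$ and $q$.

*Proof.* Put $W_i(t)=E[\,|W|\mid X_i=t]$. Then
$$\kappa\,|A^*W(i,\xi)|\le\frac1\xi\int_0^\xi W_i+\frac1{1-\xi}\int_\xi^1W_i.$$
Hardy's inequality bounds $A^*$, and duality bounds $A$.

For small $\theta=\theta(\kappa)>0$, the operator $Q=I-\theta(I+B)$ has norm at most $1-\theta$ on $L^2$. It is also bounded on $L^4$. By the Riesz–Thorin theorem, its norm on $L^q$ is less than one for $q$ close to $2$. Finally, $(I+B)^{-1}=\theta\sum_{k\ge0}Q^k$. □

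This way of gaining integrability goes back to Meyers [7].

## 4 The rate of convergence

Put
$$A_n\varphi=\int\frac{\varphi(z) h_z}{\tau(z)}\,\nu_n(dz),\qquad r=\frac{\hat w}{w}=\hat w\tau,\qquad D=\int\frac{(r-1)^2}{r}\,d\nu_n.$$
The next lemma is deterministic. It is in the spirit of the estimates for logarithmic barriers in [9], and it needs no lower bound on the sample covariance matrix.

**Lemma 3.** Let $g^*$ be a function on the sample, and put $\varepsilon(z)=\mathrm{Cov}_n(g^*,h_z)/\tau(z)-1$. If $\varepsilon\ge-1/2$ on $\operatorname{supp}\nu_n$, then the sample OGI exists and
$$\|\hat g-g^*\|_n^2+\tfrac12D\le\|g^*-A_n1\|_n^2+2\int\varepsilon^2\,d\nu_n.$$

*Proof.* Every nonzero non-negative combination of the retained $h_z$ has positive sample covariance with $g^*$, so it is not constant. This gives existence. By (2),
$$\mathrm{Cov}_n(\hat g-g^*,\hat g-A_n1)=\int(r-1)\Big(\frac1r-1-\varepsilon\Big)d\nu_n=-D-\int(r-1)\varepsilon\,d\nu_n.$$
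The left side is at least $\frac12\|\hat g-g^*\|_n^2-\frac12\|g^*-A_n1\|_n^2$. It remains to check that
$$-(r-1)\varepsilon\le\frac{3(r-1)^2}{4r}+\varepsilon^2.$$
For $r\le3$, use $|(r-1)\varepsilon|\le(r-1)^2/4+\varepsilon^2$. For $r>3$, use $-\varepsilon\le1/2\le3(r-1)/(4r)$. □

In the rest of this section, $P$ and $p$ may depend on $n$, while $\kappa$ is fixed. Let $\ell=\log(np)$. We consider two settings.

**(A)** $m=\lceil\ell^4\rceil$ and $\log p\le n^{1/5}$.

**(B)** $m=1$, $p$ is fixed, and for fixed $\Lambda,\gamma>0$,
$$P(X_i>1-t,\ X_j<t)\le\Lambda t^{1+\gamma}\quad\text{for all }i\ne j\text{ and }t\in(0,1).$$

The inequality in (B) follows from (5). It also holds for nonsingular Gaussian copulas, by the tail bound for the difference of two normal coordinates.

We write $a\lesssim b$ if $a\le C\ell^cb$ for large $n$. Here $c$ is absolute, and $C$ depends only on the quantities held fixed. Let
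$$\delta=2\lceil\ell^4\rceil/n,\qquad\Delta_W(z)=(P_n-P)(Wh_z).$$
Then
$$\mathrm{Cov}_n(W,h_z)=\tau(z)\,A^*W(z)+\Delta_W(z)-(P_nW)\,\Delta_1(z).\tag{8}$$

**Lemma 4.** Assume (3) and either (A) or (B). There are events $\Omega_n$ of probability tending to one with the following properties. On $\Omega_n$, we have $L\le3\ell$ at every observation, and each variate has at most $4n\max(t,\delta)$ observations in each of $(0,t]$ and $[1-t,1)$, for all $t$. Uniformly over non-random functions $\varphi$ and $W=W(X)$ with $|\varphi|\le1$ and $|W|\le L$:

(a) $E\big[1_{\Omega_n}\|A_n\varphi-A\varphi\|_n^2\big]\lesssim1/n$.

(b) $E\big[1_{\Omega_n}\int(\Delta_W/\tau)^2d\nu_n\big]\lesssim1/n$ and $E\big[1_{\Omega_n}\int\tau^{-2}d\nu_n\big]\lesssim n$.

(c) $E\big[1_{\Omega_n}\big|\int\varphi\Delta_W/\tau\,d\nu_n-(P_n-P)(W\,A\varphi)\big|\big]\lesssim1/n$.

In addition:

(d) $\mathrm{Cov}_n(G,h_z)/\tau(z)\to1$ in probability, uniformly over $i$ and $\delta/4\le\xi\le1-\delta/4$. Under (A), all retained thresholds lie in this range on $\Omega_n$.

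The proof is in the Appendix. By (7), the lemma applies to $W=G$ and $W=A\varphi$ after scaling.

**Theorem 3.** Assume (3) and either (A) or (B). Then the sample OGI exists with probability tending to one, and for an absolute constant $c$,
$$P_n(\hat g-G)^2+\int\frac{(\hat w-w)^2}{\hat w\,w}\,d\nu_n=O_P\Big(\frac{\log^c(np)}{n}\Big).$$

*Proof.* The integral equals $D$. Since $P_n\hat g=0$ and $P_nG=O_P(n^{-1/2})$, it suffices to bound $\|\hat g-G\|_n^2+D$.

Under (A), take $g^*=G$ in Lemma 3. The hypothesis follows from Lemma 4(d). The right side is bounded by (8) and Lemma 4(a),(b).

Under (B), the choice $g^*=G$ may fail at extreme thresholds, so we correct it there. Let $F_+$ be the set of individuals with some coordinate above $1-\delta$, and $F_-$ the set with some coordinate below $\delta$. Put
$$g^*=G+v,\qquad v=\ell^6(1_{F_+}-1_{F_-}),\qquad\delta'=\ell^{11}/n.$$
Outside an event of probability at most $np^2\Lambda(\delta')^{1+\gamma}\to0$, no individual has one coordinate above $1-\delta'$ and another below $\delta'$. We work outside that event and on $\Omega_n$. Then
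$$|\mathrm{Cov}_n(v,h_z)|\le P_n|v|\le C\ell^{10}/n.\tag{9}$$
Consider a retained threshold with $\xi\ge1/2$. The other half is symmetric.

- If $\xi\le1-\delta'$, the bound (9) is $o(s(z))$. Hence $\varepsilon=o_P(1)$ uniformly, by Lemma 4(d).
- If $1-\delta'<\xi\le1-\delta$, no individual above the threshold belongs to $F_-$. Thus $\mathrm{Cov}_n(v,h_z)\ge-4(1-\xi)|P_nv|$, and $\varepsilon\ge-o_P(1)$ uniformly.
- If $\xi>1-\delta$, there is at least one individual above the threshold, and all such individuals belong to $F_+\setminus F_-$. Since $|G|\le C\ell$ on the sample, $\mathrm{Cov}_n(g^*,h_z)\ge\ell^6/(2n)$. By (4), $\tau(z)\le C\ell^5/n$. Hence $\varepsilon\ge0$.

So Lemma 3 applies. The extra terms are $\|v\|_n^2\lesssim1/n$ and $\int(\mathrm{Cov}_n(v,h_z)/\tau)^2d\nu_n$. The latter has the required order by (9) and Lemma 4(b). □

**Example 1.** Pooling cannot be dropped under (3) alone. Let $p=2$ and $0<\lambda<1$. Independently of $X_1$, set $X_2=X_1$ with probability $\lambda$, and $X_2=1-X_1$ otherwise. Then $y_1=y_2=\Phi^{-1}/(2\sqrt\lambda)$ solves (1), and (3) holds. With probability $1-\lambda$, the individual farthest from the center is first in one variate and last in the other. Two threshold indicators then have a constant sum, and (2) has no solution for $m=1$.

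## 5 Asymptotic normality

From now on $p$ is fixed. For a function $\psi$ on $\Xi$, define
$$\Gamma\psi=\frac1p\sum_i\varphi(i,X_i)-G\cdot A\varphi,\qquad\text{where }\varphi=(I+B)^{-1}\psi.$$
This variable is centered because $A^*G=1$. By Lemma 2, (7) and Hölder's inequality,
$$\|\Gamma\psi\|_{q'}\le C\|\psi\|_q\qquad(2\le q'<q\le q_0).\tag{10}$$
Let $\Omega_n'$ be the part of $\Omega_n$ on which the sample OGI exists and the left side in Theorem 3 is at most $\ell^{c+1}/n$. Its probability tends to one.

**Lemma 5.** Assume the conditions of Theorem 3 with $p$ fixed, where $P$ may depend on $n$. There is $\alpha>0$ such that, uniformly over non-random $|\psi|\le1$,
$$E\Big[1_{\Omega_n'}\Big|\int r\psi\,d\nu_n-\int\psi\,d\mu-P_n\Gamma\psi\Big|\Big]\le Cn^{-1/2-\alpha}.$$

*Proof.* Write $U\approx V$ if $E[1_{\Omega_n'}|U-V|]\lesssim1/n$. Each atom of $\nu_n$ has mass at least $1/(np)$. On $\Omega_n'$, the bound $D\lesssim1/n$ therefore gives $r\lesssim1$, and then
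$$\int(r-1)^2d\nu_n\lesssim1/n.\tag{11}$$
Let $W$ be centered with $|W|\le CL$. We use (2) and (8), then the Cauchy–Schwarz inequality with (11) and Lemma 4(b), and finally Lemma 4(c). This gives
$$\mathrm{Cov}_n(\hat g,W)\approx\int rA^*W\,d\nu_n+\int\frac{\Delta_W}\tau\,d\nu_n\approx\int rA^*W\,d\nu_n+(P_n-P)(WG).\tag{12}$$

Suppose first that $\psi=(I+B)\varphi$ with $|\varphi|\le1$, and put $Z=A\varphi$. We compute $\mathrm{Cov}_n(\hat g,Z)$ in a second way. By Lemma 4(a), $\mathrm{Cov}_n(\hat g-G,A_n\varphi-Z)\approx0$. Hence
$$\mathrm{Cov}_n(\hat g,Z)\approx\mathrm{Cov}_n(\hat g,A_n\varphi)-\mathrm{Cov}_n(G,A_n\varphi)+\mathrm{Cov}_n(G,Z).$$
The three terms satisfy
$$\begin{aligned}
\mathrm{Cov}_n(\hat g,A_n\varphi)&=\int\frac\varphi r\,d\nu_n\approx\int\varphi\,(2-r)\,d\nu_n,\\
\mathrm{Cov}_n(G,A_n\varphi)&\approx\int\varphi\,d\nu_n+(P_n-P)(GZ),\\
\mathrm{Cov}_n(G,Z)&\approx\int\varphi\,d\mu+(P_n-P)(GZ).
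\end{aligned}$$
The first line uses (2) and $1/r=2-r+(r-1)^2/r$. The second uses (8) and Lemma 4(b),(c). The third uses $E[GZ]=\int\varphi\,d\mu$.

Comparing with (12) for $W=Z$, we obtain
$$\int r\,(\varphi+B\varphi)\,d\nu_n\approx\int\varphi\,d\nu_n+\int\varphi\,d\mu-(P_n-P)(GZ).$$
Since $B1=1$, we have $\int\psi\,d\mu=2\int\varphi\,d\mu$. Also $\int\varphi\,d\nu_n\approx\int\varphi\,d\mu_n$. Therefore
$$\int r\psi\,d\nu_n-\int\psi\,d\mu\approx P_n\Gamma\psi.\tag{13}$$

Now let $|\psi|\le1$. Then $\varphi=(I+B)^{-1}\psi$ need not be bounded, but $\|\varphi\|_{q_0}\le C$. Put
$$\varphi_1=\varphi1_{\{|\varphi|\le n^{1/4}\}},\qquad\psi_1=(I+B)\varphi_1,\qquad\psi_2=\psi-\psi_1.$$
By linearity, (13) holds for $\psi_1$ with error $\lesssim n^{-3/4}$. Fix $q\in(2,q_0)$. Then $\|\psi_2\|_q\le C\|\varphi-\varphi_1\|_q\le Cn^{-(q_0-q)/(4q)}$. We decompose
$$\int r\psi_2\,d\nu_n-\int\psi_2\,d\mu=\int(r-1)\psi_2\,d\nu_n+\int\psi_2\,d(\nu_n-\mu_n)+\int\psi_2\,d(\mu_n-\mu).$$
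On $\Omega_n'$, each term has mean absolute value $\lesssim n^{-1/2}\|\psi_2\|_2$. For the first, use (11), $\nu_n\le2\mu_n$ and $E\mu_n=\mu$. For the second, use $\int(d\nu_n/d\mu_n-1)^2d\mu_n=n/N-1\lesssim1/n$. The third is a centered i.i.d. average. Finally, (10) gives $E|P_n\Gamma\psi_2|\le Cn^{-1/2}\|\psi_2\|_q$. □

We can now state the main result. For $t\in(0,1)$, let
$$\psi_{i,t}(j,\xi)=1_{\{j=i\}}\,h_\xi(t)/\tau(i,\xi).$$
It is bounded in absolute value by $1/(\kappa\min(t,1-t))$.

**Theorem 4.** Let $P$ be fixed, and assume (3) and either (A) or (B). For each $z\in\Xi$ and $t\in(0,1)$,
$$\hat\tau(z)-\tau(z)=P_n\big[\Gamma A^*h_z+Gh_z-\tau(z)\big]+o_P(n^{-1/2}),\tag{14}$$
$$\hat y_i(t)-y_i(t)=P_n\big[\Gamma\psi_{i,t}-y_i(X_i)\big]+o_P(n^{-1/2}).\tag{15}$$
For every $\eta\in(0,1/2)$, the processes $\sqrt n(\hat\tau-\tau)$ on $\Xi$ and $\sqrt n(\hat y_i-y_i)$ on $[\eta,1-\eta]$ converge jointly in distribution under the supremum norm. The limit is a continuous centered Gaussian process whose covariance is that of the bracketed functions.

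Since $\hat w=1/\hat\tau$, all the weights at thresholds in $[\eta,1-\eta]$ have relative error $O_P(n^{-1/2})$ simultaneously.

*Proof.* We have $|A^*h_z|\le2/\kappa$ and $\int A^*h_z\,d\mu=\tau(z)$. So (14) follows from (12) with $W=h_z$ and Lemma 5. Next, let $\Xi_i=\{i\}\times(0,1)$. By (2),
$$\hat y_i(t)=\int r\psi_{i,t}\,d\nu_n-\int_{\Xi_i}\frac{r\Delta_1}\tau\,d\nu_n.$$
By (11) and Lemma 4(b),(c), the last integral is $\approx P_nA1_{\Xi_i}=P_ny_i(X_i)$. Since $\int\psi_{i,t}\,d\mu=y_i(t)$, Lemma 5 gives (15). The finite-dimensional distributions therefore converge.

It remains to prove tightness. Fix $i$, and let $\chi_t$ denote either family of bracketed functions, indexed by the quantile level. Choose $2<q_1<q_2<q_0$. By Lemma 2 and (10),
$$\|\chi_t\|_{q_2}\le C,\qquad\|\chi_t-\chi_{t'}\|_2\le C|t-t'|^{1/q_1}.$$
Take an equally spaced grid of mesh $d_n\asymp n^{-\alpha'}$, where $0<\alpha'<\min(\alpha,1/2)$ and $\alpha'q_2/q_1\le q_2/2-1$. For distinct grid points, Rosenthal's inequality gives
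$$E\big|\sqrt n\,P_n(\chi_t-\chi_{t'})\big|^{q_2}\le C\big(|t-t'|^{q_2/q_1}+n^{1-q_2/2}\big)\le C|t-t'|^{q_2/q_1}.$$
The same bound then holds for the polygonal interpolation. As $q_2/q_1>1$, the interpolated processes are tight [2, Theorem 12.3]. On $\Omega_n'$, the remainders in (14) and (15) have mean absolute value $O(n^{-1/2-\alpha})$ uniformly, so their maximum over the grid is $o_P(n^{-1/2})$.

Finally we bound the oscillation within the cells of the grid. Every cell has empirical mass $O_P(d_n)$, uniformly. Write
$$\hat\tau(z)-\tau(z)=\mathrm{Cov}_n(\hat g-G,h_z)+\{\mathrm{Cov}_n(G,h_z)-\tau(z)\}.$$
By Theorem 3 and the Cauchy–Schwarz inequality, the first term is $O_P(\ell^cn^{-1/2})$ uniformly, and it oscillates by $O_P(\ell^cn^{-1/2}d_n^{1/2})$ within cells. The second term is $O_P(n^{-1/2})$ and oscillates by $o_P(n^{-1/2})$, because half-line indicators multiplied by a fixed square integrable function form a Donsker class.

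For $t<t'$ in one cell of $[\eta,1-\eta]$, the increment of $\hat y_i-y_i$ is thus
$$\int_{\{i\}\times[t,t')}\Big(\frac{d\nu_n}{\hat\tau}-\frac{d\mu}\tau\Big)=\int_{\{i\}\times[t,t')}\frac{d(\mu_n-\mu)}\tau+O_P(\ell^cn^{-1/2}d_n).$$
This is uniformly $o_P(n^{-1/2})$ by the same Donsker property. □

**Example 2.** For a Gaussian copula, use $R$ and $v$ from the proof of Theorem 2, and put $V=\mathrm{diag}(v)$. Let $H_k$ be the monic Hermite polynomials. If $\varphi(i,\xi)=a_iH_{k-1}(\Phi^{-1}(\xi))$, then
$$A\varphi=\frac1{k\sqrt p}\sum_ia_iv_iH_k(\Phi^{-1}(X_i)).$$
Consequently $B$ acts on the vector $(a_i)$ as the matrix $k^{-1}VR^{\circ k}V$, where $R^{\circ k}$ is the entrywise power. For $k=1$ this is the bi-unit canonical form of $R$. The limiting covariance is obtained by inverting one $p\times p$ matrix for each $k$.

## 6 Efficiency

We return to the original scale of the data. Let $\mathcal P$ be the set of laws on $\mathbb R^p$ with continuous marginal distribution functions $F_i$ whose copula satisfies Theorem 2(i) for some $\beta$ and $\Lambda$. Fix a point $x$ with $0<F_i(x_i)<1$ for all $i$. The population score of $x_i$ is $\theta_i(P)=y_i(F_i(x_i))$.

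Its estimator is $\hat\theta_i=\hat y_i(F_i(x_i))$. Almost surely, this depends only on the ranks and on the position of $x_i$ among the observations, so $F_i$ need not be known.

**Theorem 5.** Let $m=1$. At every $P\in\mathcal P$, the estimators $\hat\theta_i$ of the scores and the estimator $\sum_i\hat\theta_i$ of the index of $x$ are regular and asymptotically efficient in the model $\mathcal P$. The efficient influence function of $\theta_i$ is the bracketed function in (15) at $t=F_i(x_i)$.

*Proof.* Call this function $\chi$. Let $f$ be bounded with $Pf=0$, and consider the path $P_u=(1+uf)P$. For small $|u|$, its density relative to $P$ lies in $[1/2,3/2]$. The copula of $P_u$ then satisfies Theorem 2(i) with constants $\beta/3$ and $6\Lambda$. Hence the path lies in $\mathcal P$, and (3) and (B) hold along it with fixed constants.

Suppose that $\sqrt n\,u_n\to h$, and draw the sample from $P_{u_n}$. By (15) and Le Cam's third lemma,
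$$\sqrt n\,(\hat\theta_i-\theta_i(P))\Rightarrow N\big(hE[\chi f],\,E[\chi^2]\big).$$
The proof of (15) also applies to the sequence $P_{u_n}$, since Lemmas 4 and 5 allow the law to vary. Thus the same variable equals $b_n+V_n+o_P(1)$, where
$$b_n=\sqrt n\,(\theta_i(P_{u_n})-\theta_i(P))$$
and $V_n$ has mean zero and bounded variance. It follows that $b_n$ is bounded and that $b_n+V_n$ is uniformly integrable. Taking means gives $b_n\to hE[\chi f]$.

So $\theta_i$ is pathwise differentiable with gradient $\chi$. Bounded centered functions are dense among the centered functions in $L^2(P)$, and hence $\chi$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient [14, Lemma 25.23]. The claim for the sum follows by linearity. □

## 7 Discussion

### 7.1 Inference

Theorem 4 supplies the convergence in distribution that subsampling [10] requires. One therefore obtains asymptotically valid confidence intervals for the index of a given profile, and bands for the scores, whenever the limit is non-degenerate. We have not proved validity of the ordinary bootstrap, in which resampling creates ties.

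### 7.2 High-dimensional data

The behavior of the OGI for large $p$ was raised in [12, Section 9.1]. In Theorem 3 under (A), the dimension enters only through $\kappa$ and $\log p$. For nonsingular Gaussian copulas whose correlations are bounded below by a positive constant, Theorem 2(iii) shows that the pooled index is consistent whenever $\log p=n^{o(1)}$. The marginals may be arbitrary continuous laws, and the covariance matrix is not regularized.

### 7.3 Remaining questions

For a copositive copula that fails (3), we have proved only consistency. We do not know the weakest condition for the root-$n$ rate. The power of the logarithm in Theorem 3 has not been optimized, and Theorem 4 does not cover growing $p$.

## A Appendix: proof of Lemma 4

Let $\Omega_n$ be the event on which the following hold for every variate, together with their mirror images at the upper end.

- No observation is below $e^{-2\ell}$.
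- At least $\lceil\ell^4\rceil$ observations are below $\delta$, and fewer than $\lceil\ell^4\rceil$ are below $\delta/4$.
- For every $t$, at most $4n\max(t,\delta)$ observations lie in $(0,t]$.
- Under (B) only, every observation satisfies $s(X_{ai})\ge1/(n\ell)$.

The first and last conditions hold with probability tending to one by a union bound. The other two follow from Chernoff's inequality at $\delta/4$ and at the points $2^j\delta$, $j\ge0$. The first condition gives $L\le3\ell$. The second gives the last assertion of (d).

Let $\Xi_\delta=\{z:\delta\le\xi\le1-\delta\}$. On $\Omega_n$, every sample threshold in $\Xi_\delta$ is retained. Hence
$$\nu_n=1_{\Xi_\delta}\mu_n+\sigma_n,$$
where $\sigma_n$ is a non-negative measure of mass at most $8\delta\lesssim1/n$. Every retained threshold satisfies $s\ge1/(n\ell)$ and $P_n|h_z|\lesssim s$. Together with (3) and (4), this gives
$$\|h_z\|_n/\tau\lesssim\sqrt n,\qquad|\Delta_W|/\tau\lesssim1,\qquad1/\tau\lesssim n$$
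on $\operatorname{supp}\nu_n$. So the contribution of $\sigma_n$ satisfies the bounds in (a)–(c), and we may replace $\nu_n$ by $1_{\Xi_\delta}\mu_n$.

Define the kernel
$$k(x,x')=\frac1p\sum_i\Big(\frac{1_{\Xi_\delta}\varphi}{\tau}\Big)(i,x_i')\;h_{x_i'}(x_i).$$
For an independent copy $X'$ of $X$, we have $E[k(X,X')\mid X]=A(1_{\Xi_\delta}\varphi)$. Also $\int_{\Xi_\delta}s^{-1}d\mu\lesssim1$ and $\int_{\Xi_\delta}s^{-2}d\mu\lesssim n$. Jensen's inequality and (4) now give
$$E[L^2k(X,X')^2]\lesssim1,\qquad E|k(X,X)|\lesssim1,\qquad E[k(X,X)^2]\lesssim n.\tag{16}$$
Below, $X_{a\cdot}$ denotes the $a$-th observation.

(a) At the $a$-th observation, the integral against $1_{\Xi_\delta}\mu_n$ equals $n^{-1}\sum_bk(X_{a\cdot},X_{b\cdot})$. Condition on $X_{a\cdot}$ and separate the term $b=a$. By (16), the mean squared difference from $A(1_{\Xi_\delta}\varphi)$ is $\lesssim1/n$. The omitted part satisfies
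$$\|A(1_{\Xi\setminus\Xi_\delta}\varphi)\|_2\le\kappa^{-1}\int_{\Xi\setminus\Xi_\delta}s^{-1/2}d\mu\le C\sqrt\delta\lesssim n^{-1/2}.$$

(b) Condition on $X_{b\cdot}$, and let $z=(i,X_{bi})\in\Xi_\delta$. By (4), the terms $a\ne b$ of $\Delta_W(z)$ have a sum with second moment $\lesssim s(z)/n$. The term $a=b$ is $\lesssim1/n$ on $\Omega_n$. The first expectation is therefore
$$\lesssim\int_{\Xi_\delta}\Big(\frac sn+\frac1{n^2}\Big)s^{-2}\,d\mu\lesssim\frac1n.$$
The second bound follows from $E\mu_n=\mu$.

(c) The integral $\int_{\Xi_\delta}\varphi\Delta_W/\tau\,d(\mu_n-\mu)$ is the V-statistic obtained by centering the kernel $W(x)k(x,x')$ in both arguments. By (16), its off-diagonal part has variance $\lesssim n^{-2}$, and its diagonal part has mean absolute value $\lesssim1/n$ on $\Omega_n$. Furthermore,
$$\int_{\Xi_\delta}\frac{\varphi\Delta_W}\tau\,d\mu=(P_n-P)\big(W\,A(1_{\Xi_\delta}\varphi)\big).$$
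By (4), removing the indicator changes this by a term of mean absolute value at most $C\int_{\Xi\setminus\Xi_\delta}\log(1/s)\,d\mu\lesssim1/n$.

(d) By symmetry, let $\xi\ge1/2$. Replace $G$ by $G1_{\{L\le3\ell\}}$. This changes no observation on $\Omega_n$, and it changes expectations by $O(1/n)$. Apply Bernstein's inequality and a union bound at the at most $np$ thresholds with $\xi\in n^{-1}\mathbb Z$. With probability tending to one, each variate also has at most $3\ell$ observations between consecutive such thresholds. Using (4) to interpolate the expectations, we obtain, for all $i$ and $\xi$ simultaneously,
$$\big|P_n[G1_{\{X_i>\xi\}}]-\tau(z)\big|\le C\big(\ell^{3/2}\sqrt{s/n}+\ell^2/n\big).$$
In the stated range $s\ge\ell^4/(4n)$, so the right side is at most $Cs\,\ell^{-1/2}$. The centering term $P_nG\cdot P_n1_{\{X_i>\xi\}}$ is $s\cdot O_P(n^{-1/2})$ uniformly. Dividing by $\tau\ge\kappa s$ completes the proof. □
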